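\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Boundary Observability of Waves Across a Convex Interface:\\ an Optimal Bound on the Contrast and Geometric Conditions in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study waves in a smooth bounded domain of $\RR^d$, $d\ge2$, containing a smooth convex inclusion whose constant speed $c_2$ exceeds the outer speed $c_1$. We prove observability, in some time, from the multiplier region of any point $x_0$, provided that $(1-c_1^2/c_2^2)^{1/2}$ times the distance from $x_0$ to the inclusion is at most the distance from the inclusion to the unobserved boundary. The constant in this bound is optimal, and no escaping hypothesis is needed. We also give, in every dimension, a geometric condition that is sufficient for all $c_2>c_1$. For strictly convex planar domains, under a chord condition or a symmetry, it replaces the monotonicity hypothesis of Gagnon by a sign condition. An interference example shows that monotonicity alone does not suffice for all speeds.
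\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Statement of the problem}

The following assumptions hold throughout. The set $\Omega\subset\RR^d$, $d\geq2$, is open, bounded and connected. The inclusion $\Omega_2$ is nonempty, open and convex, with $\overline\Omega_2\subset\Omega$. Both $\partial\Omega$ and $\Sigma:=\partial\Omega_2$ are $C^\infty$, with outward unit normals $n$ and $n_2$. We put $\Omega_1=\Omega\setminus\overline\Omega_2$ and fix $0<c_1<c_2$. The system is
\begin{equation}\label{wave}
\begin{cases}
(\partial_t^2-c_i^2\Delta)u^i=0 & \text{in }(0,T)\times\Omega_i,\ i=1,2,\\
u^1=u^2,\quad c_1^2\partial_{n_2}u^1=c_2^2\partial_{n_2}u^2 & \text{on }(0,T)\times\Sigma,\\
u^1=0 & \text{on }(0,T)\times\partial\Omega,
\end{cases}
\end{equation}
with data in $H^1_0(\Omega)\times L^2(\Omega)$. Write $u=u^i$ and $c=c_i$ in $\Omega_i$. The energy $E(u)=\int_\Omega|\partial_tu|^2+c^2|\nabla u|^2$ does not depend on time.

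\begin{defn}
Let $\Gamma\subset\partial\Omega$ be open and nonempty. System \eqref{wave} is observable from $\Gamma$ if there are $T,C>0$ such that all solutions satisfy
\[
E(u)\le C\int_0^T\!\!\int_\Gamma|\partial_nu|^2 .
\]
\end{defn}

By duality \cite{Lions}, this amounts to exact controllability in $L^2(\Omega)\times H^{-1}(\Omega)$ with Dirichlet controls in $L^2((0,T)\times\Gamma)$.

\subsection{The problematic}

The multiplier $(x-x_0)\cdot\nabla u$ produces a term on $\Sigma$, whose sign is favourable everywhere only if $x_0\in\overline\Omega_2$. For a convex $\Omega$, this choice forces one to observe the whole boundary.

Following rays is also difficult. A ray splits each time it is transmitted, and two rays reaching the same point of $\Sigma$ can interfere. Gagnon \cite{Gagnon} follows the resulting trees of rays for strictly convex planar domains. His main theorem asserts observability from a multiplier region, for all $c_2>c_1$, when the geometry is \emph{uniformly escaping}. He leaves higher dimensions open, apart from a remark on solids of revolution.

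\subsection{Notations}

We set
\[
N=\partial\Omega\setminus\Gamma,\qquad \delta=\dist(N,\Omega_2)\in(0,\infty],\qquad \gamma=\sqrt{1-c_1^2/c_2^2}.
\]
The contrast $\gamma$ is the cosine of the critical angle. The multiplier region of $x_0\in\RR^d$ is
\[
\Gamma(x_0)=\{x\in\partial\Omega:(x-x_0)\cdot n(x)>0\}.
\]
Strictly convex means that the second fundamental form is positive definite. An \emph{outer normal} to a convex set $C$ at $z\in C$ is a unit vector $\nu$ with $\nu\cdot(x-z)\le0$ for all $x\in C$.

Let $\rho(x)=\dist(x,\Omega_2)$ and let $\Pi$ be the nearest point projection onto $\overline\Omega_2$. Planar convex curves are oriented counter-clockwise, and $v^\perp$ is $v$ rotated by $+\pi/2$. For convex planar $\Omega$, the derivative of $\rho$ along $\partial\Omega$ is
\[
\M(x)=n_2(\Pi x)\cdot n(x)^\perp .
\]
We also regard $\M$ as a function of $\Pi x\in\Sigma$. The uniformly escaping condition asks that $\M$ be nondecreasing on $\Sigma\setminus\Gamma_2$, where the arc $\Gamma_2$ is built in \cite{Gagnon} by an iteration.

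\subsection{Strategy of the proof and statement of the main results}

If observability fails, there is a stationary semiclassical measure invisible from $\Gamma$. It exerts a nonnegative normal pressure on $N$ and on $\Sigma$. Our key estimate bounds the pressure on $\Sigma$ by $\gamma/c_1$ times the flux of the exterior rays, whatever the interference. These rays have length at least $\delta$, so their flux is bounded by the total energy. The interface term can therefore be absorbed even when it has the wrong sign.

\begin{thm}\label{main}
Let $x_0\in\RR^d$ and $\Gamma\supset\Gamma(x_0)$. If
\begin{equation}\label{contrast}
\sqrt{1-c_1^2/c_2^2}\;\dist(x_0,\Omega_2)\le\dist(\partial\Omega\setminus\Gamma,\Omega_2),
\end{equation}
then \eqref{wave} is observable from $\Gamma$.

The constant is optimal. For every $d\ge2$, $c_2>c_1$ and $\lambda>1$, the statement becomes false if the right-hand side of \eqref{contrast} is multiplied by $\lambda$, even when $\Omega$ and $\Omega_2$ are balls.
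\end{thm}

The same estimate applies to regions that only satisfy the geometric control condition of \cite{BLR} for the domain without inclusion. The bound on the contrast is then not explicit.

\begin{thm}\label{gcc}
Let $\Omega$ be strictly convex. Suppose that every billiard trajectory of $\Omega$ and every geodesic of $\partial\Omega$ meets $\Gamma$. There is $\gamma_0=\gamma_0(\Omega,\Omega_2,\Gamma)>0$ such that \eqref{wave} is observable from $\Gamma$ whenever $0<\gamma<\gamma_0$.
\end{thm}

For arbitrary contrast, we study the convex hull of the spatial support of the measure. It turns out to be a set of the following kind.

\begin{defn}\label{cage}
A cage is a nonempty compact convex set $C\subset\RR^d$ each of whose extreme points $z$ satisfies one of the following.
\begin{enumerate}
\item[(i)] $z\in N$, and $\nu\cdot n(z)\ge0$ for every outer normal $\nu$ at $z$.
\item[(ii)] $z\in\Sigma$, and $C$ contains a segment $[z,z+v]$ with $v\cdot n_2(z)>0$ and $v$ not parallel to $n_2(z)$. Moreover every outer normal $\nu$ at $z$ satisfies $\nu\cdot n_2(z)\le0$, with equality only if $\nu\cdot v=0$.
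\end{enumerate}
\end{defn}

\begin{thm}\label{allspeeds}
If there is no cage, then \eqref{wave} is observable from $\Gamma$ for every $c_2>c_1$.
\end{thm}

We deduce two explicit criteria. The first says that the gap between the two boundaries widens away from a pole. It holds in any dimension and needs no symmetry.

\begin{cor}\label{cone}
Suppose that $0\in\Omega_2$, that $x\cdot n>0$ on $\partial\Omega$, and that $N\subset\{x\cdot e>0\}$ for a unit vector $e$. Along meridians issued from the direction $e$, suppose that
\begin{enumerate}
\item the radial function of $\Omega$ has nonnegative derivative at the points of $N\setminus\RR e$;
\item the radial function of $\Omega_2$ has negative derivative at all polar angles in $(0,\pi/2]$, or else $\Omega_2$ is a ball centred at $0$.
\end{enumerate}
Then \eqref{wave} is observable from $\Gamma$ for every $c_2>c_1$.
\end{cor}

\begin{cor}\label{plane}
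Let $d=2$ and let $\Omega,\Omega_2$ be strictly convex. Let $N$ be an arc along which $n$ turns by less than $\pi$, as is the case for $\Gamma=\Gamma(x_0)$ with $x_0\notin\overline\Omega$. Suppose that
\begin{enumerate}
\item[(a)] $N$ consists of an arc $N_-$ where $\M\le0$, followed by an arc $N_+$ where $\M\ge0$ (one of them may be empty);
\item[(b)] either $\Omega$, $\Omega_2$ and $N$ have a common axis of symmetry, or neither of the arcs $\Pi(N_\pm)$ contains both ends of a chord orthogonal to $\Sigma$ at exactly one end.
\end{enumerate}
Then \eqref{wave} is observable from $\Gamma$ for every $c_2>c_1$.
\end{cor}

Condition (a) involves only the sign of $\M$ and requires no iteration. Condition (b) holds when $\Omega_2$ is a disc, and when $n_2$ turns by at most $\pi/2$ along each arc $\Pi(N_\pm)$. It does not appear in \cite{Gagnon}, but it cannot be dropped, even when $\M$ is monotone.

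\begin{thm}\label{counter}
There are strictly convex planar domains $\Omega,\Omega_2$, a point $x_0\notin\overline\Omega$, speeds $c_2>c_1$ and an arc $I\subset\Sigma$ such that, for $\Gamma=\Gamma(x_0)$,
\begin{enumerate}
\item $\M$ is increasing along $\Sigma\setminus I$;
\item $I$ is hidden from $N$, that is, $(x-y)\cdot n_2(y)<0$ for $x\in N$ and $y\in I$;
\item \eqref{wave} is not observable from $\Gamma$.
\end{enumerate}
\end{thm}

The part of $\Sigma$ hidden from $N$ is put in $\Gamma_2$ at Step 2 of Gagnon's construction. This geometry is thus uniformly escaping, and Theorem 1.4 of \cite{Gagnon} does not hold for all speeds as stated. Our references to \cite{Gagnon} are to the arXiv version.

\subsection{State of the art}

Lions \cite[Chapter VI]{Lions} treated a faster inclusion that is star-shaped with respect to $x_0$. For convex inclusions this is the case $\dist(x_0,\Omega_2)=0$ of Theorem \ref{main}. Ervedoza, Imba, Mercado and Osses \cite{EIMO} recently extended the method to bounded measurable coefficients. For \eqref{wave}, their hypothesis is still $(x-x_0)\cdot n_2\geq0$ on $\Sigma$. The Carleman weights of \cite{BMO,BIMO} are also centred in the inclusion. Filippas \cite{Filippas} obtains approximate controllability without geometric assumptions on the interface.

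The closest work is \cite{Gagnon}, which introduced $\M$ and noted that totally reflected rays may be trapped. Its escaping condition is used in \cite{BCCG} for a viscoelastic problem.

Several of our tools are borrowed. The commutator computation of Section \ref{sec2} is that of G\'erard and Leichtnam \cite{GL}. Miller \cite{Miller} carried it out at an interface, and described there the radiation of gliding rays. The positivity of the pressure is the sign found by Lions. The proof of Theorem \ref{allspeeds} imitates the convex hull property of minimal surfaces. The counterexample uses Gaussian beams \cite{Ralston} and two devices from optics, the Brewster angle and the Sagnac loop mirror.

\subsection{Structure of the paper}

Section \ref{sec2} describes the measures and proves the pressure estimate. Section \ref{sec3} contains the proofs of observability. Section \ref{sec4} proves the optimality in Theorem \ref{main}, and Theorem \ref{counter}.

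\section{The rays and the propagation of the measures}\label{sec2}

\subsection{Definition of the half-rays}

We identify tangent and cotangent vectors. For $(y,\eta)\in T^*\Sigma$ with $|\eta|\le1/c_i$, put
\[
\zeta_i=(c_i^{-2}-|\eta|^2)^{1/2},\qquad \xi_i^\pm=\eta\pm\zeta_in_2(y).
\]
The exterior angle of incidence $\theta$ is given by $\cos\theta=c_1\zeta_1$. Thus $|\eta|\le1/c_2$ if and only if $\cos\theta\ge\gamma$. When $\zeta_i>0$, the half-rays attached to $(y,\eta)$ are
\[
R_1^\pm(s)=(y\pm sc_1\xi_1^\pm,\xi_1^\pm),\qquad R_2^\pm(s)=(y\mp sc_2\xi_2^\pm,\xi_2^\pm),\qquad s>0.
\]
We stop $R_2^\pm$ when it returns to $\Sigma$. We continue $R_1^\pm$ in a straight line until it first meets $N$, and call its length $\ell^\pm(y,\eta)\in[\delta,\infty]$. Since $\Omega_2$ is convex, the exterior half-rays do not return to $\Sigma$ and are pairwise disjoint in phase space.

Let $H_i=2c_i^2\xi\cdot\nabla_x$. For $a\in C^\infty(\RR^{2d})$, put
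\[
a_i^{\rm e}=\frac{a(y,\xi_i^+)+a(y,\xi_i^-)}2,\qquad a_i^{\rm o}=\frac{a(y,\xi_i^+)-a(y,\xi_i^-)}{2\zeta_i}.
\]
By Whitney's theorem on even functions, these are smooth functions of $(y,\eta,\zeta_i^2)$. On $T^*\partial\Omega$ we define $a^{\rm o}$ like $a_1^{\rm o}$, with $n$ in place of $n_2$.

\subsection{Semiclassical measures}

In the rest of this section we assume that \eqref{wave} is \emph{not} observable from $\Gamma$. Let $P=-\operatorname{div}(c^2\nabla)$ with Dirichlet conditions, and $D=-i\partial$.

\begin{lem}\label{quasi}
Along a sequence $h\to0$ there are finite sums $u=u_h$ of eigenfunctions of $P$ such that, with $F=(h^2P-1)u$,
\[
\|u\|_{L^2}=1,\qquad \|F\|_{L^2}+\|h\nabla F\|_{L^2}=o(h),\qquad \|h\partial_nu\|_{L^2(\Gamma)}\to0.
\]
The traces $f=u|_\Sigma$, $g=c_i^2hD_{n_2}u^i|_\Sigma$ and $h\partial_nu|_{\partial\Omega}$ are bounded in $L^2$.
\end{lem}

\begin{proof}
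We use the wave packet criterion \cite[Theorem 1.3]{RTTT}. Consider a skew-adjoint generator with compact resolvent and an admissible observation $\mathcal C$. Exact observability holds in some time if and only if there are $\eps,b>0$ with the following property: for every real $\omega$, one has $\|\mathcal Cz\|\ge b\|z\|$ on the spectral subspace of $i(\omega-\eps,\omega+\eps)$.

Here admissibility follows from the usual multiplier supported near $\partial\Omega$. We thus get packets violating the criterion with $\eps,b\to0$. If their frequencies $\omega$ had a bounded subsequence, some eigenfunction of $P$ would have zero Cauchy data on $\Gamma$. By Holmgren's theorem it would vanish in the connected set $\Omega_1$, and then in $\Omega_2$. Hence $h=1/|\omega|\to0$, and we let $u$ be the normalized first component of the packet.

Multiply the equation by $X\cdot\nabla\bar u$ and integrate over $\Omega_i$. If $X=n$ on $\partial\Omega$ and $X=0$ near $\Sigma$, this bounds $h\partial_nu$. If $X=n_2$ on $\Sigma$ and $X=0$ near $\partial\Omega$, it gives
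\[
\int_\Sigma c_i^{-2}|g|^2+|f|^2-c_i^2|h\nabla_\Sigma f|^2=O(1),\qquad i=1,2.
\]
As $c_2>c_1$, the difference of these two relations bounds $g$ and $h\nabla_\Sigma f$. Either relation then bounds $f$.
\end{proof}

We pass to a subsequence. Let $\mu_i$ be the semiclassical measure of $1_{\Omega_i}u$ on $\RR^{2d}$. These functions are bounded in the semiclassical space $H_h^{1/4}$, so no mass escapes to infinite frequency, and $\mu=\mu_1+\mu_2$ is a probability measure. By the trace bounds, the single and double layers created by the cut-off $1_{\Omega_i}$ are $O(h^{1/2})$ in $H_h^{-2}$. Hence $\mu_i$ is carried by $\overline\Omega_i\times\{|\xi|=1/c_i\}$.

Let $\alpha\ge0$ be the semiclassical measure of $c_1h\partial_nu$ on $T^*\partial\Omega$. It is carried by the points over $N$. Let $m_{ff},m_{fg},m_{gg}$ be the entries of the matrix measure of $(f,g)$ on $T^*\Sigma$, and put
\begin{equation}\label{sigma}
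j=2\operatorname{Re}m_{fg},\qquad \sigma_i=c_i^{-2}m_{gg}+(1-c_i^2|\eta|^2)m_{ff}.
\end{equation}
The \emph{pressure} on the interface is
\begin{equation}\label{beta}
\beta=\sigma_1-\sigma_2=(c_1^{-2}-c_2^{-2})m_{gg}+(c_2^2-c_1^2)|\eta|^2m_{ff}\ge0 .
\end{equation}

\begin{prop}\label{transport}
The measures $\alpha,\sigma_1$ are carried by $\{|\eta|\le1/c_1\}$, and $j,\sigma_2$ by $\{|\eta|\le1/c_2\}$. For all $a\in C^\infty(\RR^{2d})$,
\begin{align}
\int H_1a\,d\mu_1&=\int a^{\rm o}d\alpha-\int a_1^{\rm e}\,dj-\int a_1^{\rm o}\,d\sigma_1,\label{t1}\\
\int H_2a\,d\mu_2&=\int a_2^{\rm e}\,dj+\int a_2^{\rm o}\,d\sigma_2.\label{t2}
\end{align}
In particular, for every smooth vector field $X$,
\begin{equation}\label{virial}
2\int\frac{(\xi\cdot\nabla)X\cdot\xi}{|\xi|^2}\,d\mu=\int X\cdot n\,d\alpha-\int X\cdot n_2\,d\beta .
\end{equation}
\end{prop}

\begin{proof}
We localize in $x$. Away from the boundaries the identities are the usual invariance of the measure. Near $\Sigma$ use normal coordinates $(r,y)$, where $r$ is the signed distance to $\Sigma$, positive in $\Omega_1$. Call $(\zeta,\eta)$ the dual variables.

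First let $a=b_0+b_1\zeta$ with $b_0,b_1\in C_c^\infty$ functions of $(r,y,\eta)$. Let $A=B_0+B_1hD_r$, where $B_0,B_1$ are tangential quantizations of $b_0,b_1$. The trace of $F$ tends to zero, so on $\Sigma$ the equation reads $c_i^2(hD_r)^2u^i=(1+c_i^2h^2\Delta_\Sigma)f+o(1)$. Green's formula gives
\begin{multline*}
\frac{\sqrt{-1}}h\big\langle[-c_i^2h^2\Delta,A]u,u\big\rangle_{\Omega_i}=(-1)^i\Big(\langle B_0g,f\rangle+\langle B_0f,g\rangle\\
+c_i^{-2}\langle B_1g,g\rangle+\langle B_1(1+c_i^2h^2\Delta_\Sigma)f,f\rangle\Big)+o(1).
\end{multline*}
The operator on the left is a polynomial of degree at most two in $hD_r$ with tangential coefficients, and it maps $u$ to a bounded sequence of $L^2(\Omega_i)$. We may insert a frequency cut-off on the second factor $1_{\Omega_i}u$, after which the layers on $\Sigma$ contribute $O(h^{1/2})$. Therefore
\begin{equation}\label{affine}
\int H_i(b_0+b_1\zeta)\,d\mu_i=(-1)^i\Big(\int b_0\,dj+\int b_1\,d\sigma_i\Big).
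\end{equation}
The left side vanishes when $b_0,b_1$ are supported in $\{|\eta|>1/c_i\}$. This proves the claims on the supports.

For general $a$, write $a=b_0(r,y,\eta,\zeta^2)+b_1(r,y,\eta,\zeta^2)\zeta$ and replace $\zeta^2$ by its value on $\{|\xi|=1/c_i\}$. Since $H_i$ is tangent to this set, $\int H_ia\,d\mu_i$ is unchanged, and \eqref{affine} applies. The computation near $\partial\Omega$ is the same with $f=0$.

Finally, \eqref{virial} is the sum of \eqref{t1} and \eqref{t2} for $a=X\cdot\xi$.
\end{proof}

On $\{|\eta|<1/c_i\}$ define the fluxes
\[
\phi_i^\pm=\tfrac12(\sigma_i/\zeta_i\pm j),\qquad\text{and put}\quad\phi=\phi_1^++\phi_1^- .
\]

\begin{lem}\label{flux}
The measures $\phi_i^\pm$ are nonnegative. On the union of the half-rays $R_i^\pm$, one has $\mu_i=\phi_i^\pm\otimes ds/(2c_i)$. Consequently
\begin{equation}\label{mass}
\int\ell^+d\phi_1^++\int\ell^-d\phi_1^-\le2c_1 .
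\end{equation}
\end{lem}

\begin{proof}
The half-rays are transversal to $\Sigma$. So $(y,\eta,s)$ are coordinates on $\{|\xi|=1/c_i\}$, also for small negative $s$, and $H_i=\pm2c_i\partial_s$. For $s<0$ the point is outside $\overline\Omega_i$, and $\mu_i=0$. In these coordinates \eqref{t1} and \eqref{t2} read $2c_i\partial_s\mu_i=\phi_i^\pm\otimes\delta_{s=0}$. Integration gives the formula, and with it the sign. The exterior half-rays are disjoint and $\mu_1$ has mass at most one, whence \eqref{mass}.
\end{proof}

\begin{prop}\label{pressure}
One has $0\le\sigma_2\le\sigma_1$. The measures $\sigma_1$ and $\beta$ are carried by $\{|\eta|<1/c_1\}$, and
\begin{equation}\label{key}
c_1\beta\le\min\Big(\cos\theta,\frac{\gamma^2}{\cos\theta}\Big)\phi\le\gamma\phi .
\end{equation}
\end{prop}

\begin{proof}
We first treat the glancing sets. Apply Proposition \ref{transport} to $a=b\,\zeta\chi(\zeta/\eps)$, where $b(r,y,\eta)\ge0$ is supported near $\Sigma$ and $\chi\in C_c^\infty(\RR)$ is even and equal to $1$ near $0$. As $\eps\to0$, dominated convergence gives
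\[
(-1)^i\int_{\{|\eta|=1/c_i\}}b\,d\sigma_i=\int_{\{\zeta=0\}}b\,H_i\zeta\,d\mu_i .
\]
Now $H_i\zeta=2c_i^2\nabla^2r(\xi,\xi)\ge0$, because $\Omega_2$ is convex. So $\sigma_2\ge0$ on $\{|\eta|=1/c_2\}$ and $\sigma_1\le0$ on $\{|\eta|=1/c_1\}$.

With Lemma \ref{flux}, it follows that $\sigma_2\ge0$ everywhere. Then $\sigma_1=\sigma_2+\beta\ge\beta\ge0$, so $\sigma_1$ and $\beta$ vanish on $\{|\eta|\ge1/c_1\}$. We obtain $c_1\beta\le c_1\sigma_1=\cos\theta\,\phi$, which proves \eqref{key} where $\cos\theta\le\gamma$.

Where $\cos\theta\ge\gamma$ we have $|\eta|\le1/c_2$. There \eqref{beta} and \eqref{sigma} give
\[
\beta\le\gamma^2\big(c_1^{-2}m_{gg}+m_{ff}\big)\le\frac{\gamma^2}{\cos^2\theta}\,\sigma_1=\frac{\gamma^2}{c_1\cos\theta}\,\phi.\qedhere
\]
\end{proof}

\section{Proof of the observability}\label{sec3}

In the proofs of the three theorems we suppose that observability fails and use the measures of Section \ref{sec2}.

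\subsection{Bounded contrast}

\begin{proof}[Proof of the first part of Theorem \ref{main}]
Let $d_0=\dist(x_0,\Omega_2)$ and take $X=x-x_0$ in \eqref{virial}. On $N$ we have $X\cdot n\le0$. On $\Sigma$, convexity gives $-X\cdot n_2\le d_0$. Hence
\[
2c_1\le c_1d_0\int d\beta\le\int d_0\min\Big(\cos\theta,\frac{\gamma^2}{\cos\theta}\Big)\,d\phi .
\]
In particular $\phi\neq0$, and $\delta<\infty$ by \eqref{mass}.

The last integrand is strictly smaller than both $\ell^+$ and $\ell^-$. Indeed, if $\eta\ne0$, the half-rays are not normal to $\Sigma$, so $\ell^\pm>\delta\ge\gamma d_0$. If $\eta=0$, the integrand is $\gamma^2d_0\le\gamma\delta<\ell^\pm$. This contradicts \eqref{mass}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gcc}]
By scaling time we fix $c_1$. Suppose that observability fails along a sequence $\gamma\to0$.

\textbf{Step 1: The interface disappears.}
The mass of $\phi$ is at most $2c_1/\delta$. Since $|j|\le\phi$ and $c_1\sigma_2\le\phi$, the measures $j$ and $\sigma_2$ are uniformly bounded. So is $\alpha$, by \eqref{virial} with $X=n$ on $\partial\Omega$ and $X=0$ on $\Sigma$. The interface terms in the sum of \eqref{t1} and \eqref{t2} are
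\[
\int(a_2^{\rm e}-a_1^{\rm e})\,dj+\int(a_2^{\rm o}-a_1^{\rm o})\,d\sigma_2-\int a_1^{\rm o}\,d\beta .
\]
They are $O(\gamma)$, by \eqref{key} and because $\zeta_1^2-\zeta_2^2=\gamma^2/c_1^2$. Taking weak limits, we get a probability measure $\bar\mu$ on $\overline\Omega\times\{|\xi|=1/c_1\}$ and a measure $\bar\alpha\ge0$ over $N$ such that
\[
\int H_1a\,d\bar\mu=\int a^{\rm o}\,d\bar\alpha\qquad\text{for all }a .
\]

\textbf{Step 2: Propagation.}
Away from $N$, the measure $\bar\mu$ is invariant along straight lines. Every line through a point of $\Gamma$ leaves $\overline\Omega$ at once in at least one direction. So $\supp\bar\mu$ has no point over $\Gamma$.

As in Lemma \ref{flux}, the two half-rays at a transversal point of $\partial\Omega$ carry the same flux $\bar\alpha/(2\zeta_1)$. Thus $\supp\bar\mu$ is invariant along billiard trajectories. They all meet $\Gamma$, so $\bar\mu$ is carried by the vectors tangent to $\partial\Omega$.

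Now take test functions which, in normal coordinates near $\partial\Omega$, depend only on the tangential variables. For them $a^{\rm o}=0$. This shows that $\bar\mu$ is invariant under the geodesic flow of $\partial\Omega$. Every geodesic meets $\Gamma$, so $\bar\mu=0$, a contradiction.
\end{proof}

\subsection{Arbitrary contrast}

\begin{proof}[Proof of Theorem \ref{allspeeds}]
Let $S$ be the projection of $\supp\mu$ on $\RR^d$, and $C$ its convex hull. By \eqref{virial}, the supports of $\alpha$ and $\beta$ lie over $S$. We show that $C$ is a cage. Let $z$ be an extreme point of $C$; then $z\in S$.

\textbf{Step 1: There is pressure at $z$.}
Let $\nu$ be an outer normal at $z$ and $U$ an open neighbourhood of $z$. Since $z$ is extreme, it is not in the convex hull of the compact set $C\setminus U$. So some affine function is positive at $z$ and negative on $C\setminus U$. Adding a small multiple of $|x-z|^2$, we get a strictly convex quadratic function $q$ with the same properties. For every $\eps>0$, the function $\varphi=\nu\cdot(x-z)+\eps q$ has them too.

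Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. For $X=\chi(\varphi)\nabla\varphi$, the left side of \eqref{virial} is positive. Hence
\[
\int\chi(\varphi)\,(\nu+\eps\nabla q)\cdot n\,d\alpha-\int\chi(\varphi)\,(\nu+\eps\nabla q)\cdot n_2\,d\beta>0,
\]
and only points over $U$ contribute. Choose first $U$ and then $\eps$ small. We find that $z$ lies under $\supp\alpha$ or under $\supp\beta$, and that $\nu\cdot n(z)\ge0$ in the first case. That case is (i).

It remains to prove (ii) when $(z,\eta)\in\supp\beta$ for some $\eta$. By \eqref{key}, this point is in the support in $T^*\Sigma$ of $\phi_1^+$ or of $\phi_1^-$. Conjugating $u$ changes $\xi$ into $-\xi$ and preserves $C$, so we may assume that it is $\phi_1^+$. By Lemma \ref{flux}, $C$ contains a segment $[z,z+v]$ with $v$ a positive multiple of $\eta+\zeta_1n_2$. This holds also if $\zeta_1=0$, because $C$ is closed and $\ell^+\ge\delta$.

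\textbf{Step 2: The segment is oblique.}
Near $\eta=0$, \eqref{sigma} shows that $\sigma_2$ dominates a positive multiple of $\beta$. If $\eta=0$, then $(z,0)$ is in the support of $\phi_2^++\phi_2^-$, and $C$ contains a segment from $z$ in the direction $-n_2$. Then $z$ is not extreme. Hence $\eta\ne0$.

\textbf{Step 3: The outgoing flux has a source.}
We claim that $\zeta_1>0$, and that there is $\lambda<\zeta_1$ such that all outer normals at $z$ satisfy
\begin{equation}\label{two}
\nu\cdot(\eta+\zeta_1n_2)\le0\le\nu\cdot(\eta+\lambda n_2).
\end{equation}
This implies (ii) by subtraction. The first inequality comes from Step 1.

If $(z,\eta)\in\supp\phi_1^-$, then $C$ also contains a segment from $z$ in the direction $-\eta+\zeta_1n_2$. Extremality forces $\zeta_1>0$, and we take $\lambda=-\zeta_1$.

Otherwise $j=\phi_1^+$ near $(z,\eta)$, so $|\eta|\le1/c_2$ and $\zeta_1>0$. We take $\lambda=\zeta_2$. If $|\eta|<1/c_2$, then $\phi_2^+=j+\phi_2^-\ge\phi_1^+$ nearby. So $C$ contains a segment from $z$ in the direction $-\xi_2^+$, and \eqref{two} follows.

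Finally let $|\eta|=1/c_2$, and suppose that $\nu\cdot\eta<0$. Write $Z$ for the normal coordinates in phase space other than $\zeta$, and $Z_0$ for their value at $(z,\eta)$. Put
\[
W=\nu\cdot(x-z)-|Z-Z_0|^2 .
\]
On $\supp\mu_2$ we have $W\le-|Z-Z_0|^2$. As $Z\to Z_0$ on this set, $\zeta\to0$, and so $H_2W\to2c_2^2\,\nu\cdot\eta<0$. Apply \eqref{affine} with $b_1=0$ and $b_0=\chi(W+\eps)$, cut off outside a fixed neighbourhood of $Z_0$. For small $\eps$ the cut-off plays no role on $\supp\mu_2$, and
\[
0\ge\int H_2b_0\,d\mu_2=\int b_0\,d\phi_1^+>0 .
\]
This contradiction proves \eqref{two}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cone}]
Off the axis $\RR e$, let $\tau(x)$ be the unit vector in the direction of $-e+(x\cdot e)x/|x|^2$, which is that of increasing polar angle. The hypotheses give $\tau\cdot n\le0$ on $N$. They give $\tau\cdot n_2\ge0$ on $\Sigma\cap\{x\cdot e\ge0\}$, with equality only in the case of the ball. Suppose that $C$ is a cage.

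\textbf{Step 1: $C$ lies in $\{x\cdot e>0\}$.}
On $\Sigma\cap e^\perp$ we have $e\cdot n_2\le0$. Let $y\in\Sigma$ with $y\cdot e<0$. Its projection on $e^\perp$ then satisfies all the supporting inequalities of $\overline\Omega_2\cap e^\perp$, and so lies in $\overline\Omega_2$. Hence $e\cdot n_2(y)\le0$ as well.

Suppose that $C$ meets $\{x\cdot e\le0\}$. For small $t>0$, let $z$ be an extreme point at which $-x\cdot e+t|x|^2$ is maximal. The maximum is nonnegative, so $z\cdot e\le t|z|^2$. Thus $z\notin N$, and $z\in\Sigma$. The vector $-e+2tz$ is a positive multiple of an outer normal. Its product with $n_2(z)$ is positive. If $z\cdot e\le0$, this follows from $z\cdot n_2>0$ and the previous paragraph. If $z\cdot e>0$, the vector is a combination of $\tau(z)$ and $z$ with positive coefficients. This contradicts (ii).

\textbf{Step 2: The smallest cone.}
A point is not a cage. Nor is the segment of the half-axis $\RR_+e$ between $\Sigma$ and $\partial\Omega$, since (ii) would make both $n_2$ and $v$ parallel to $e$. So the smallest circular cone $\mathcal K$ with vertex $0$ and axis $e$ containing $C$ has half-aperture in $(0,\pi/2)$.

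For small $t>0$, the smallest such cone with vertex $te$ touches $C$ at an extreme point $z_t$. Its normal there is $a\tau(z_t)-bz_t$ with $a,b>0$, which excludes (i). So $z_t\in\Sigma$. Letting $t\to0$, we obtain $y\in C\cap\Sigma\cap\partial\mathcal K$.

The vector $\nu=\tau(y)$ is an outer normal at $y$, and the corresponding face of $C$ lies in the half-line $\RR_+y$. This half-line meets each of $\Sigma$ and $\partial\Omega$ once. Hence $y$ is an end of the face, and is extreme. By (ii), $\nu\cdot n_2(y)=0$, so $\Omega_2$ is a ball centred at $0$, and $[y,y+v]$ lies in the face. Then $v$ is parallel to $n_2(y)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{plane}]
Suppose that $C$ is a cage. The convex hull of two cages is a cage, so in the symmetric case we may take $C$ symmetric. In the plane, (ii) gives $\nu\cdot n_2(z)<0$ for all outer normals. In other words, $n_2(z)$ points into the interior of $C$.

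\textbf{Step 1: Two edges.}
Choose $e$ with $e\cdot n<0$ on $N$. An extreme point maximizing $e\cdot x$ must lie on $\Sigma$. So $C$ has interior points and is not contained in $\overline\Omega_2$. Hence it meets $N$. All points of $C\cap\partial\Omega$ are extreme, and so belong to $N$. Let $x_-$ and $x_+$ be the first and the last of them.

Let $\Lambda$ be the arc of $\partial C$ from $x_+$ to $x_-$ (all of $\partial C$ if they coincide). It is not a segment. Otherwise its outer normal $\nu$ would satisfy $\nu\cdot n(x_\pm)\ge0$, while $n=-\nu$ at some point of $N$ between $x_-$ and $x_+$, and $n$ would turn by at least $\pi$.

The extreme points inside $\Lambda$ lie on $\Sigma$. So $\Lambda$ begins with an edge $[x_+,y_+]$ and ends with an edge $[y_-,x_-]$, where $y_\pm\in\Sigma$ are extreme. Let $v_\pm$ be the unit vector from $y_\pm$ to $x_\pm$. The outer normals of these edges are $\nu_\pm=\pm v_\pm^\perp$.

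\textbf{Step 2: The sign of $\M$ at $x_\pm$.}
We claim that
\begin{equation}\label{imp}
v_\pm\cdot n_2(y_\pm)\ge0\ \Longrightarrow\ \nu_\pm\cdot\nabla\rho(x_\pm)<0\ \Longrightarrow\ \pm\M(x_\pm)<0 .
\end{equation}
For the first implication, drop the indices and write $n_2(y)=av-b\nu$ with $a\ge0$ and $b>0$. The point $p=\Pi x$ differs from $y$ and is closer to $x$, so $(p-y)\cdot v>0$. Since $(p-y)\cdot n_2(y)<0$, we get $(p-y)\cdot\nu>0$. This is the same as $(x-p)\cdot\nu<0$.

For the second implication, note that $n(x_\pm)$ and $\nabla\rho(x_\pm)$ make acute angles with $v_\pm$, and that $\nu_\pm\cdot n(x_\pm)\ge0$. This fixes the sign of $\M=\det(n,\nabla\rho)$.

\textbf{Step 3: A forbidden chord.}
By (a), we cannot have $\M(x_-)>0>\M(x_+)$. After a reflection, we may assume that $\M(x_+)\ge0$. Put $y=y_+$ and $p=\Pi x_+$. By \eqref{imp},
\begin{equation}\label{inward}
\nu_+\cdot n_2(p)\ge0,\qquad v_+\cdot n_2(y)<0 .
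\end{equation}
The tangent cone of $C$ at $y$ has aperture at most $\pi$ and contains $n_2(y)$. Its second side therefore makes an acute angle with $n_2(y)$. So $\Lambda$ leaves $y$ along an edge that cannot end on $\Sigma$. Hence $y_-=y$ and $v_-\cdot n_2(y)>0$. In the symmetric case this contradicts \eqref{inward}.

In the other case, \eqref{imp} gives $\M(x_-)>0$, so the arc from $x_-$ to $x_+$ lies in $N_+$. The half-line $y+\RR_+n_2(y)$ meets this arc. Hence the arc of $\Sigma$ from $y$ to $p$ lies in $\Pi(N_+)$.

Along this arc the distance to $y$ increases at first. At $p$ its derivative has the sign of
\[
(p-y)\cdot n_2(p)^\perp=-|x_+-y|\;\nu_+\cdot n_2(p)\le0 .
\]
So some chord $[y,y']$, with $y'$ on the arc, is orthogonal to $\Sigma$ at $y'$. By \eqref{inward}, the arc starts into the half-plane $\{\nu_+\cdot(x-y)\le0\}$ and ends in it. By convexity it stays there. The vector $-n_2(y)$ points out of this half-plane, so the chord is not orthogonal to $\Sigma$ at $y$. This contradicts (b).
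\end{proof}

\section{The bound on the contrast is optimal, and monotonicity alone is not sufficient}\label{sec4}

\subsection{Gaussian beams and optimality}

We use the Gaussian beams of \cite{Ralston}. They have the form $k^{d/4-1}(a_0+k^{-1}a_1+\cdots)e^{ik\varphi}$ and are supported near a ray in space-time. The function $\operatorname{Im}\varphi$ is comparable to the squared distance to the ray. They solve the wave equation up to $O(k^{-\infty})$, and their energy tends to a positive multiple of the value of $|a_0|^2$ on the ray. They reflect at transversal points of $\partial\Omega$ with coefficient $-1$.

The same construction applies at a transversal point of $\Sigma$ with $|\eta|\neq1/c_2$. One adds a wave on each side, whose phase has the same Taylor series on $\RR\times\Sigma$ as the incident phase. Its normal derivative is a simple root of the eikonal equation, which determines its full Taylor series. Beyond the critical angle $\zeta_2$ is imaginary. We then choose the root that decays in $\Omega_2$, and this wave is concentrated at the point and time of impact.

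Put $Z_i=c_i^2\zeta_i$. At each order, the transmission conditions form a linear system for the two amplitudes with determinant $Z_1+Z_2\ne0$. For the normalized amplitudes $Z_i^{1/2}a_0$, the coefficients are
\[
\mathsf r=\frac{Z_1-Z_2}{Z_1+Z_2}\ \text{ (reflection in $\Omega_1$)},\qquad -\mathsf r\ \text{ (reflection in $\Omega_2$)},\qquad \mathsf t=\frac{2\sqrt{Z_1Z_2}}{Z_1+Z_2}\ \text{ (transmission)}.
\]
Beyond the critical angle, $|\mathsf r|=1$.

An outgoing wave of energy $o(1)$ can be removed by a cut-off in time, which makes an error $o(1)$ in $L^1_tL^2_x$. Suppose that, for each $T$, the finitely many beams that remain avoid $\overline\Gamma$. Lift the $O(k^{-\infty})$ errors in the boundary conditions. By Duhamel's formula and admissibility, we obtain exact solutions whose energy has a positive limit and whose observation tends to zero. Then \eqref{wave} is not observable.

\begin{proof}[Proof of the second part of Theorem \ref{main}]
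Let $e$ be a unit vector, $\Omega=B(0,1)$, $\Omega_2=B(-\eps e,\eps)$ and $x_0=Le$ with $L>1/\gamma$. For $\Gamma=\Gamma(x_0)$ we have $N=\{x\in\partial\Omega:x\cdot e\ge1/L\}$.

Choose $\theta$ with $1/L<\cos\theta<\gamma$. Take two radii of $\Omega$, symmetric about $\RR e$, making the angle $\theta$ with $e$. They form a periodic ray, which is totally reflected at $0\in\Sigma$ and meets $\partial\Omega$ normally at interior points of $N$. So observability fails. On the other hand,
\[
\frac{\gamma\dist(x_0,\Omega_2)}{\delta}\le\frac{\gamma L}{1-2\eps},
\]
which is less than $\lambda$ when $L$ is close to $1/\gamma$ and $\eps$ is small.
\end{proof}

\subsection{Trapping by interference}

\begin{proof}[Proof of Theorem \ref{counter}]
We build points $A,B,Q\in\Sigma$ and $U_0,\dots,U_3\in N$. A beam coming from $U_0$ will split evenly at $A$. Its two halves run in opposite directions round the loop
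\begin{equation}\label{loop}
A,\ B,\ U_3,\ U_2,\ Q,\ U_1,\ A,
\end{equation}
and recombine at $A$ into a beam going back to $U_0$. Only the side $AB$ lies in $\Omega_2$.

We use coordinates $(x,z)$, and take $c_1=1$ and $c_2=1/\eps$ with $\eps$ small. Put $w=3-2\sqrt2$. Then $Z_2/Z_1=w$ gives $\mathsf r=\mathsf t=1/\sqrt2$, while $Z_2/Z_1=1$ gives $\mathsf r=0$ and $\mathsf t=1$.

\textbf{Step 1: The inclusion.}
Fix a smooth strictly convex domain $\{f_-(z)<x<f_+(z)\}$ whose top is at height $2$, such that
\begin{gather*}
f_-(z)=\tfrac1{30}(1-z)^2\ \text{ on }[-0.14,\,1.001],\qquad f_-'(1.003)=0.99,\\
(f_+,f_+',f_+'')(0)=(w,\,1-w,\,-1),\qquad (f_+,f_+',f_+'')(-0.14)=(0.05,\,\tfrac{23}{15}-w,\,-10).
\end{gather*}
These data are compatible with strict convexity. Indeed $f_-(-0.14)<0.05$, we have $1-w<(w-0.05)/0.14<\frac{23}{15}-w$, and the tangents at $z=1.003$ on the left and $z=0$ on the right meet above height $2$. The two tangents at $z=-0.14$ show that the domain lies above height $-0.15$.

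Let $\Omega_2=\{\eps f_-(z)<x<\eps f_+(z)\}$. Put $A=(0,1)$ and $B=(\eps w,0)$, and let $Q$ be the point of the left side at height $0.4$. The chord $AB$ makes angles $\eps w+O(\eps^3)$ and $\eps+O(\eps^3)$ with the tangents at $A$ and $B$. So $Z_2/Z_1$ equals $w+O(\eps^2)$ at $A$ and $1+O(\eps^2)$ at $B$. We make these ratios exactly $w$ and $1$ by smooth local changes of $f_\pm$ of size $O(\eps^2)$ that fix $A$ and $B$.

\textbf{Step 2: The limiting rays.}
The \emph{slope} of a line now means $dz/d(\eps x)$. The normal to $\Sigma$ has slope $-f_\pm'$. In the limit $\eps\to0$, the law of reflection says that the slope of the normal is the mean of the slopes of the two rays. The critical angle corresponds to a difference of slopes equal to $1$.

Place $U_0,U_1,U_2$ on $\eps x=-0.3$ and $U_3$ on $\eps x=0.3$, at heights $1.3$, $0.7$, $0.076$ and $0.3(w-2)$. The limiting slopes are
\[
\begin{array}{cccccc}
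AU_0&AU_1&U_1Q&QU_2&U_2U_3&U_3B\\ \hline
-1&1&-1&1.08&-1.0408\ldots&w-2
\end{array}
\]
The normals at $A,Q,B$ have slopes $0$, $0.04$ and $w-1$. So the laws of reflection and refraction hold at these three points. The reflection at $Q$ is total, since $1.04>1$. The segment $U_2U_3$ passes below $\Omega_2$, at height $-0.236\ldots$

In the next table, whose entries are rounded, $\tilde p_l$ is the slope that the normal to $\partial\Omega$ must have at $U_l$, the incidence at $U_0$ being normal. The number $p_l$ is the slope of the normal to $\Sigma$ that passes through $U_l$.
\[
\begin{array}{c|cccc}
&\text{height of }\Pi U_l&p_l&\tilde p_l&p_l-\tilde p_l\\ \hline
U_0&1.003&-0.99&-1&0.01\\
U_1&0.706&0.0196&0&0.0196\\
U_2&0.094&0.0604&0.0196&0.0408\\
U_3&-0.14&-1.3618&-1.4347&0.0729
\end{array}
\]
The exact values are $p_1=0.3/15.3$, $p_2=0.924/15.3$ and $p_3=w-\frac{23}{15}$.

The last column increases, and $\tilde p_0<\tilde p_1<\tilde p_2$. So we can choose smooth functions $m_-$ near $[p_0,p_2]$ and $m_+$ near $p_3$ that take the value $p_l-\tilde p_l$ at $p_l$ and satisfy
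\[
0<m_\pm'<1,\qquad 0<\min m_-,\qquad \max m_-<\min m_+ .
\]
We also require $m_-'(p_1)=m_-'(p_2)=3/4$ and $m_+'(p_3)=1-0.4\kappa_*$. The constant $\kappa_*\in(0,1)$ is defined in Step 4 and does not depend on these choices.

\textbf{Step 3: The outer boundary.}
Let $y(\vartheta)\in\Sigma$ be the point with normal $e_\vartheta=(\cos\vartheta,\sin\vartheta)$, and $R(\vartheta)$ the radius of curvature there. Let $\omega$ be a small periodic function with $\omega'<1$, and let $\rho>0$ be a periodic solution of
\[
\rho'=(R+\rho)\tan\omega .
\]
The curve $y(\vartheta)+\rho(\vartheta)e_\vartheta$ then bounds a strictly convex domain $\Omega$, with
\begin{equation}\label{curve}
n=e_{\vartheta-\omega},\qquad \text{curvature}=\frac{(1-\omega')\cos\omega}{R+\rho},\qquad \M=\sin\omega .
\end{equation}

Let $I$ be the arc $|\vartheta-\pi/2|\le\eps^2$. Prescribe $\omega(\pi+\eps p)=\eps m_-(p)$ and $\omega(2\pi+\eps p)=\eps m_+(p)$. Extend $\omega$ to a positive periodic function of size $O(\eps)$, with $\omega'<1$ everywhere, $\omega'>0$ off $I$, and $\omega'<1/2$ on $[\pi/2,3\pi/4]$. The solution with $\rho(\pi)=0.3/\eps$ increases over a period.

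To close the curve, subtract $t\eps\chi$ from $\omega$. Here $\chi$ is smooth and supported in $[\pi/2,3\pi/4]$. It rises from $0$ to $1$ inside $I$, and is then nonincreasing with uniformly bounded derivative. For a large fixed $t$, the solution decreases over a period. Some intermediate $t$ therefore makes $\rho$ periodic. We still have $\omega'<1$, and $\omega'>0$ off $I$. Moreover $\rho=0.3/\eps+O(1)$.

We now define the exact points $U_l\in\partial\Omega$. The two exterior rays at $A$ associated with the chord $AB$ give $U_0$ and $U_1$. The ray refracted at $B$ gives $U_3$, and the reflection of $U_1Q$ at $Q$ gives $U_2$. In the coordinates $(\eps x,z)$ they converge to the points of Step 2.

Near $U_l$, the boundary is a graph $x=\text{const}+\eps G(z)$, where $G'$ and $G''$ converge uniformly as $\eps\to0$. By \eqref{curve}, the slope of its normal at $U_l$ tends to $\tilde p_l$. So a local change of $G$, which fixes $U_l$ and is $o(1)$ in $C^2$, makes the law of reflection exact there. By \eqref{curve}, any sufficiently small $C^2$ change of $G$ preserves $0<\omega'<1$ near $U_l$, uniformly in $\eps$. Thus item 1 holds.

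Let $N$ be the lower arc from $U_0$ to $U_3$, slightly enlarged. Since $\tilde p_3<\tilde p_0$, the normal turns by less than $\pi$ along it. The tangents at its ends therefore meet at a point $x_0$ with $\Gamma(x_0)=\partial\Omega\setminus N$. The arc $N$ lies below height $1.4$. The tangents to $\Sigma$ at points of $I$ stay at height $2+o(1)$ across $\Omega$, whose width is $O(1/\eps)$. This gives item 2.

\textbf{Step 4: Making the loop symmetric.}
Move the seven vertices of \eqref{loop} along their curves, using arc length oriented upwards. Let $\mathcal H$ be the Hessian of the travel time in these variables $Y_0,\dots,Y_6$. It is tridiagonal. Its entries next to the diagonal are negative, because the oriented tangents at the two ends of each side point to the same side of it.

The chord $AB$ contributes $O(\eps^3)$ to $\mathcal H$. By \eqref{curve}, the curvature of $\partial\Omega$ is asymptotic to $\eps/61.2$ at $U_1$ and $U_2$, and to $\eps\kappa_*$ at $U_3$. We let the latter vary and call it $\eps\kappa$. Then $\mathcal H/\eps$ tends to the form
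\begin{multline*}
\mathcal Q_\kappa=\frac{(Y_1-Y_2)^2+\frac12(Y_2-Y_3)^2+(Y_3-Y_4)^2+(Y_4-Y_5)^2+(Y_5-Y_6)^2}{0.3}\\
+Y_1^2+\frac{2Y_4^2+Y_6^2}{15}-\frac{Y_3^2+Y_5^2}{30.6}-2\kappa Y_2^2 .
\end{multline*}
The form $\mathcal Q_0$ is positive definite in $(Y_1,\dots,Y_6)$, because $(a-b)^2/0.3+b^2/15\ge a^2/15.3$. On the other hand $\mathcal Q_1(1,\dots,1)<0$. Let $\kappa_*\in(0,1)$ be the first value at which the form degenerates.

A nonzero null vector of $\mathcal Q_{\kappa_*}$ has $Y_2\neq0$, since $\mathcal Q_0$ is definite. It has $Y_6\ne0$, by the three-term recurrence. Hence the block of the variables $Y_1,\dots,Y_5$ is positive definite for $\kappa$ near $\kappa_*$, and its Schur complement in $\mathcal Q_\kappa$ changes sign at $\kappa_*$.

Let $\mathsf S$ be the Schur complement of this block in $\mathcal H$. It is a $2\times2$ matrix with indices $0$ and $6$. We have $\mathsf S_{00}=O(\eps^3)$, while $\mathsf S_{66}/\eps$ converges to a function that changes sign at $\kappa_*$. So, for small $\eps$, some $\kappa$ as close as we wish to $\kappa_*$ gives
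\begin{equation}\label{sym}
\mathsf S_{00}=\mathsf S_{66}.
\end{equation}
We realize it by a small $C^2$ change of $G$ that fixes $U_3$ and the tangent there. The geometry and the speeds are now fixed.

\textbf{Step 5: The beams.}
Use beams whose phase agrees to second order with $\Psi+i\Psi^2/2$, where $\Psi=\psi(x,z)-t$ vanishes on the ray and $\psi$ is a complex solution of the eikonal equation. Reflection and transmission preserve this form. At $A$, such a phase is determined to second order by the tangential covector, the time of arrival, and the second derivative $q$ of $\psi$ along $\Sigma$. One has $\operatorname{Im}q>0$.

Send a beam round \eqref{loop}. Its complex Jacobi field, normalized by $Y_0=1$, satisfies $(q+\mathcal H_{00})Y_0+\mathcal H_{01}Y_1=0$ and $(\mathcal HY)_l=0$ for $1\le l\le5$. On its return,
\begin{equation}\label{return}
Y_6=-\frac{q+\mathsf S_{00}}{\mathsf S_{06}},\qquad q_{\rm new}=\mathsf S_{66}-\frac{\mathsf S_{06}^2}{q+\mathsf S_{00}} .
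\end{equation}
By the transport equation, $Z_ia_0^2Y$ takes the same value at both ends of each side. The normalized amplitude is therefore multiplied by $(-1)^3\mathsf r_QY_6^{-1/2}$, where $\mathsf r_Q$ is the reflection coefficient at $Q$.

The square root is the principal one. Indeed, $\operatorname{Im}Y_l$ is a positive multiple of the leading minor of order $l-1$ of the interior block, so it is positive for $1\le l\le6$. Along each side, the transverse Jacobi field interpolates linearly between positive multiples of $Y_l$ and $Y_{l+1}$. Its argument thus stays in $[0,\pi)$.

For the opposite direction, the same formulas hold with the indices reversed. By \eqref{sym} and \eqref{return}, both directions give the same phase to second order and the same amplitude factor. They also take the same time. In both directions, the beam reflected at $B$ has energy $o(1)$, since $\mathsf r=0$ there.

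Now let a beam arrive at $A$ from $U_0$. One part leaves towards $B$ with coefficient $\mathsf t$, and the other towards $U_1$ with coefficient $\mathsf r$. They return together. Up to the common factor, they send the amplitude $2\mathsf r\mathsf t=1$ towards $U_0$, and the amplitude $\mathsf t^2-\mathsf r^2=0$ into $\Omega_2$. The two beams entering $\Omega_2$ have the same phase to second order and opposite amplitudes on the ray. Rescaling by $k^{-1/2}$ shows that their sum has energy $o(1)$, and we remove it.

The beams that remain are reflected normally at $U_0$ and return to $A$. Since \eqref{return} holds for every $q$, the argument repeats. On any bounded time interval, they meet $\partial\Omega$ only near $U_0,\dots,U_3$, which are interior points of $N$. This proves item 3.
\end{proof}

\section{Conclusion}

Under \eqref{contrast}, a multiplier region observes the waves for every smooth convex inclusion and in every dimension. For larger contrasts, both total reflection and interference can prevent observability, and the absence of cages excludes them at once.

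Our conditions are sufficient, and we do not claim that they are necessary for a given geometry. The proofs use $C^\infty$ boundaries and give no explicit observation time. The last example depends on Fresnel coefficients and on curvatures, which suggests that a full characterization will involve more than the paths of the rays.

\begin{thebibliography}{99}

\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{BIMO} L. Baudouin, A. Imba, A. Mercado, A. Osses, Lipschitz stability of an inverse problem of transmission waves with variable jumps, arXiv:2409.06260.

\bibitem{BMO} L. Baudouin, A. Mercado, A. Osses, A global Carleman estimate in a transmission wave equation and application to a one-measurement inverse problem, \emph{Inverse Problems} 23 (2007), 257--278.

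\bibitem{BCCG} R. Buffe, M. Cavalcanti, V. Domingos Cavalcanti, L. Gagnon, Control and exponential stability for a transmission problem of a viscoelastic wave equation, arXiv:2002.04475.

\bibitem{EIMO} S. Ervedoza, A. Imba, A. Mercado, A. Osses, Observability of wave and plate equations with rough coefficients and interfaces: a multiplier approach, arXiv:2608.00912.

\bibitem{Filippas} S. Filippas, Quantitative unique continuation for wave operators with a jump discontinuity across an interface and applications to approximate control, arXiv:2210.04634.

\bibitem{Gagnon} L. Gagnon, Sufficient conditions for the controllability of wave equations with a transmission condition at the interface, arXiv:1711.00448; journal version in \emph{ESAIM Control Optim. Calc. Var.} 29 (2023), no. 51.

\bibitem{GL} P. G\'erard, \'E. Leichtnam, Ergodic properties of eigenfunctions for the Dirichlet problem, \emph{Duke Math. J.} 71 (1993), 559--607.

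\bibitem{Lions} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tome 1, Masson, 1988.

\bibitem{Miller} L. Miller, Refraction of high-frequency waves density by sharp interfaces and semiclassical measures at the boundary, \emph{J. Math. Pures Appl.} 79 (2000), 227--269.

\bibitem{Ralston} J. Ralston, Gaussian beams and the propagation of singularities, in \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23 (1982), 206--248.

\bibitem{RTTT} K. Ramdani, T. Takahashi, G. Tenenbaum, M. Tucsnak, A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator, \emph{J. Funct. Anal.} 226 (2005), 193--229.

\end{thebibliography}
\end{document}
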